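# The Price of the Horizon in Sparse Temporal Difference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Dantzig-LSTD estimates a value function that is $k$-sparse in $p$ features by solving one linear program. We determine how far its accuracy can be improved for on-policy data and orthonormal features. With $n$ samples and horizon $H=1/(1-\gamma)$, its squared error is $O(kH^2\ln p/n)$. We construct a problem on which both Dantzig-LSTD and LASSO-TD pay this product for every regularization parameter, although no combination of the relevant features is strongly autocorrelated. On such problems the minimax error is the *sum* $k(H^2+\ln p)/n$, and we attain it in polynomial time. If the LSTD equations also identify the solution among bounded sparse vectors, exhaustive search removes the horizon entirely. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, however, no polynomial-time estimator then achieves error $k^{1-\varepsilon}H^2/n$, even if it knows the dynamics and may output a nonlinear function.

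## 1. Introduction

A basic task in reinforcement learning is to estimate the value function of a policy from sampled transitions. LSTD (Bradtke & Barto, 1996) reduces it to a linear system. When features outnumber samples, one looks for a sparse approximate solution of that system. LASSO-TD (Kolter & Ng, 2009) does so through a fixed-point problem. Dantzig-LSTD (D-LSTD; Geist et al., 2012) does so through a linear program, and its residual grows only logarithmically with the number of features.

Passing from the residual to the value function costs a factor of the horizon $H$. The squared error then contains the product of two prices: $H^2$ for inverting the Bellman equation, and $\ln p$ for selecting features. The first price comes from functions that barely change along a transition. If the relevant features span no such function, one may hope to avoid it.

This paper shows that the two prices need not multiply, but that no efficient method avoids the first. The $\ell_1$ methods pay the product even with an oracle regularization parameter (Theorem 3). The optimal price is the sum (Prop. 4), and a screened version of D-LSTD achieves it (Theorem 6). Under a further identifiability condition the horizon is statistically unnecessary, yet it remains computationally necessary (Theorem 5). None of these gaps exists for $\gamma=0$. The lower bounds are proved in Sec. 3 and the new algorithm is analyzed in Sec. 4. Sec. 5 treats off-policy data and states the limits of our results.

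## 2. Sparse LSTD and Related Work

Consider a Markov reward process (MRP) with a finite state space, transition matrix $P$, mean reward $R$ and discount factor $\gamma$. Its value function solves $V=R+\gamma PV$. We observe $n$ independent transitions $(s,r,s')$, where $s\sim\mu$, $s'\sim P(\cdot|s)$, and the random reward satisfies $\mathbb E[r|s]=R(s)$. Given features $\phi(s)\in\mathbb R^p$, write $\hat V_\theta=\theta^\top\phi$ and
$$A=\mathbb E[\phi(s)(\phi(s)-\gamma\phi(s'))^\top],\qquad b=\mathbb E[\phi(s)r].$$
Let $\tilde A,\tilde b$ be the corresponding sample averages. D-LSTD solves
$$\min_\theta\|\theta\|_1\quad\text{subject to}\quad\|\tilde A\theta-\tilde b\|_\infty\le\lambda .\tag{1}$$
LASSO-TD seeks $\theta$ with $\tilde b-\tilde A\theta\in\lambda\,\partial\|\theta\|_1$, so it satisfies the same constraint.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_\mu$ for the $L^2(\mu)$ norm, and $\|\cdot\|_0$ for the number of nonzero entries. The vector $\theta_J$ is $\theta$ with its entries outside $J$ set to zero.

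### 2.1. Three Classes of Problems

The class $\mathcal C_0$ consists of the problems in which:

- $\mu$ is stationary and $\mathbb E[\phi(s)\phi(s)^\top]=I$;
- $\|\phi(s)\|_\infty\le2$ and $|r|\le1$;
- $V=\hat V_{\theta^*}$ for some $\theta^*$ with $\|\theta^*\|_0\le k$ and $\|\theta^*\|_1\le1$.

Then $A\theta^*=b$ and $\|\hat V_\theta-V\|_\mu=\|\theta-\theta^*\|$. Moreover $A=I-\gamma K$, where $K=\mathbb E[\phi(s)\phi(s')^\top]$ has norm at most one by stationarity and the Cauchy–Schwarz inequality. Hence
$$\|A\|\le2,\qquad d^\top Ad\ge\|d\|^2/H\quad\text{for all }d.\tag{2}$$

Fix a constant $\kappa\in(0,1]$, and call $d$ *fast* if $d^\top Ad\ge\kappa\|d\|^2$. This says that $f=\hat V_d$ is not strongly autocorrelated: $\gamma\,\mathbb E[f(s)f(s')]\le(1-\kappa)\|f\|_\mu^2$. Call $\theta$ a *competitor* if $\|\theta\|_0\le k$ and $\|\theta\|_\infty\le\|\theta^*\|_\infty$. We define two subclasses.

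- In $\mathcal C_1\subset\mathcal C_0$, every vector supported on the support of $\theta^*$ is fast. The irrelevant features may be arbitrarily persistent.
- In $\mathcal C_2\subset\mathcal C_1$, the vector $\theta-\theta^*$ is also fast for every competitor $\theta$.

Geist et al. (2012, Sec. 4.1) expected an accurate solution of the linear system to give an accurate value function. On $\mathcal C_2$ this holds for all competitors with no loss in $H$, since $\|\hat V_\theta-V\|_\mu\le\|A\theta-b\|/\kappa$.

The *risk* of an estimator on a class is the smallest number that bounds $\|\hat V-V\|_\mu^2$ with probability at least $3/4$ on each problem of the class. The letters $c,C$ denote positive constants that depend at most on $\kappa$. Our upper bounds hold for every $\kappa$, and our lower bounds hold for every $\kappa$ below an absolute constant. Throughout, we assume
$$p\ge(2k)^{C_0},\qquad n\ge C_0H^2k^4\ln^3p,\tag{3}$$
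for a sufficiently large constant $C_0$. This allows $n\ll p$. Tab. 1 summarizes the results.

| Estimator | $\mathcal C_0$ | $\mathcal C_1$ | $\mathcal C_2$ |
|---|---|---|---|
| D-LSTD, oracle $\lambda$ | $H^2\ln p$ | $H^2\ln p$ | $H^2\ln p$ |
| Best in polynomial time | $H^2\ln p$ | $H^2+\ln p$ | $H^2+\ln p$ (†) |
| Best overall | $H^2\ln p$ | $H^2+\ln p$ | $\ln p$ |

*Table 1. Risks in units of $k/n$, up to constants. In entry (†), the lower bound on the $H^2$ term assumes $\mathrm{NP}\not\subseteq\mathrm{P/poly}$ and loses a factor $k^\varepsilon$ (see Theorem 5). All other entries are unconditional.*

Two of the upper bounds follow from the argument of Geist et al. (2012, Theorem 1). Fix any $q\ge2$ features. By Hoeffding's inequality, with probability at least $0.99$, the corresponding entries of $\tilde A-A$ and $\tilde b-b$ are all bounded in absolute value by $\Delta_q=C_1\sqrt{\ln q/n}$. We choose the absolute constant $C_1$ so that this also holds for averages over half of the sample. Let $\Delta=\Delta_p$, and let $\mathcal E$ be this event for all $p$ features.

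**Proposition 1.** *The following bounds hold on $\mathcal E$.*

*(i) On $\mathcal C_0$, any D-LSTD solution $\bar\theta$ with $\lambda=2\Delta$ satisfies*
$$\|\bar\theta\|_1\le1,\qquad\|\bar\theta-\theta^*\|\le8H\Delta\sqrt k,\qquad\|\bar\theta-\theta^*\|_1\le16Hk\Delta .$$

*(ii) On $\mathcal C_2$, let $\hat\theta$ minimize $\|\theta\|_\infty$ subject to $\|\theta\|_0\le k$, $\|\theta\|_1\le1$ and $\|\tilde A\theta-\tilde b\|_\infty\le2\Delta$. Then $\|\hat\theta-\theta^*\|\le4\Delta\sqrt{2k}/\kappa$.*

*Proof.* If $\|\theta\|_1\le1$, then $\tilde A\theta-\tilde b$ is within $2\Delta$ of $A(\theta-\theta^*)$ in each coordinate. Thus $\theta^*$ is feasible for both programs, and the error $d$ of either solution satisfies $d^\top Ad\le4\Delta\|d\|_1$.

In (i), $\|\bar\theta\|_1\le\|\theta^*\|_1$ implies that at least half of $\|d\|_1$ lies on the support of $\theta^*$. Hence $\|d\|_1\le2\sqrt k\|d\|$, and Eq. 2 concludes. In (ii), $\hat\theta$ is a competitor, so $d$ is fast and $\|d\|_1\le\sqrt{2k}\|d\|$. □

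### 2.2. Related Work

Upper bounds for $\ell_1$-regularized LSTD were given by Ghavamzadeh et al. (2011), Geist et al. (2012), and Pires & Szepesvári (2012). Painter-Wakefield & Parr (2012) showed that greedy selection can choose a wrong feature even in an orthonormal basis. Hao et al. (2021) obtained nearly minimax rates when the transition model itself is sparse, whereas only $V$ is sparse here. The computational-statistical gap of Kane et al. (2022) concerns the search for a good policy; ours arises in evaluating a single policy.

The closest work is in sparse regression. Zhang et al. (2017) constructed ill-conditioned designs on which the LASSO is suboptimal for every regularization parameter, and Theorem 3 is in that spirit. Zhang et al. (2014) showed, assuming $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, that efficient estimators *with $k$-sparse output* must pay for poor conditioning in prediction error. Lin et al. (2026) recently proved a related barrier for sparse least squares, again under a constraint on output sparsity.

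Theorem 5 borrows the block replication and the covering argument of Zhang et al. (2014), and shares their loss of $k^\varepsilon$. It differs in that our features are orthonormal and the output is unrestricted. We also need hard instances whose solution is robustly unique, since otherwise exhaustive search would fail too. We obtain them from the strong PCPs of Paradise (2021). Running a learner on simulated data that only occasionally resembles true data is an idea also used by Blanc et al. (2025).

The algorithm of Sec. 4 combines two known tools. One is debiasing (Zhang & Zhang, 2014; Javanmard & Montanari, 2014), with an approximate inverse computed as in Cai et al. (2011). The other is the merge-and-prune loop of Needell & Tropp (2009). To our knowledge, the additive rate and both separations in Tab. 1 are new.

## 3. Lower Bounds

### 3.1. A Pathological MRP

All our examples use one construction, in which each feature mixes a frozen part of the state with a part that is redrawn at every step.

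Call a matrix *$D$-bounded* if each of its rows and columns has $\ell_1$-norm at most $D$. Its spectral norm is then at most $D$. Given a $D$-bounded $B\in\mathbb R^{\ell\times p}$, set
$$Z=\frac B{8D},\qquad Q=(I-Z^\top Z)(I+Z^\top Z)^{-1},\qquad F=2(I+ZZ^\top)^{-1}Z .$$
A state is a pair $(u,v)\in\{\pm1\}^p\times\{\pm1\}^\ell$, and $\mu$ is uniform. A transition keeps $u$ and redraws $v$ uniformly. Given a $k$-sparse $\theta^*$ with $\|\theta^*\|_1\le1/4$, define
$$\phi(u,v)=Qu+F^\top v,\qquad R(u,v)=\tfrac1H\,u^\top Q\theta^*+v^\top F\theta^* .\tag{4}$$
The reward is a random sign with mean $R(s)$, drawn independently of the next state.

**Lemma 2.** *This problem belongs to $\mathcal C_0$, with $\|\phi\|_\infty\le9/7$ and $|R|\le1/2$. Moreover:*

*(a) $A=Q^2/H+F^\top F$, and $d^\top Ad\ge\|Bd\|^2/(8D)^2$ for all $d$. If $Bd=0$, then $Ad=d/H$.*

*(b) Let $\mathbb P$ be the law of the sample, and let $\mathbb P_0$ be its law when $R$ is replaced by a function $R_0$ with $|R_0|\le1/2$. Then*
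$$\mathrm{KL}(\mathbb P,\mathbb P_0)\le\ln\big(1+\chi^2(\mathbb P,\mathbb P_0)\big)\le2n\|R-R_0\|_\mu^2 .$$

*Proof.* Since $F=2Z(I+Z^\top Z)^{-1}$, we have $Q^2+F^\top F=I$, so the features are orthonormal. By the Neumann series, the rows of $(I+Z^\top Z)^{-1}$ have $\ell_1$-norm at most $64/63$. Those of $Q$ and $F^\top$ therefore have $\ell_1$-norms at most $65/63$ and $16/63$. This bounds $\phi$ and $R$.

Next, $\mathbb E[\phi(s')|s]=Qu$. This gives $V=\hat V_{\theta^*}$ and $A=I-\gamma Q^2=Q^2/H+F^\top F$. The rest of (a) follows from $\|Fd\|\ge\|Zd\|$ and $Q^2=I-F^\top F$.

For (b), the $\chi^2$ divergence of one transition is $\mathbb E[(R-R_0)^2/(1-R_0^2)]$, and $1+\chi^2$ is multiplicative over independent samples. The first inequality is Jensen's. □

The term $v^\top F\theta^*$ in Eq. 4 depends on $\theta^*$ only through $B\theta^*$. All other information about $\theta^*$ is attenuated by the factor $1/H$.

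### 3.2. D-LSTD and LASSO-TD

We consider solutions with at most $n$ nonzero entries. Each algorithm has such a solution whenever it has one at all, so unique solutions are covered. Indeed, $\tilde A$ has rank at most $n$. If a solution has a larger support, one can move along a null vector of $\tilde A$ on that support until a coordinate vanishes, and the result is still a solution.

**Theorem 3.** *There is a problem in $\mathcal C_2$ on which the following holds with probability at least $0.9$. For every $\lambda\ge0$, every solution $\hat\theta$ of D-LSTD or LASSO-TD with $\|\hat\theta\|_0\le n$ satisfies*
$$\|\hat V_{\hat\theta}-V\|_\mu^2\ge c\,\frac{kH^2\ln p}{n}.$$

*Proof.* Let $\lambda_0=c_1\sqrt{\ln p/n}$, for a small absolute constant $c_1$ fixed before $C_0$, and let $a=H\lambda_0/10$.

**The problem.** The state space has two closed parts, each of mass $1/2$. The first is the MRP of Sec. 3.1 with $3k$ features, where $B$ consists of $k$ diagonal copies of
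$$\begin{pmatrix}1&4&0\\1&0&4\end{pmatrix}$$
and $\theta^*$ equals $(a,0,0)$ on each triple. Eq. 3 ensures $ka\le1/4$. We multiply the features and mean rewards of this part by $\sqrt2$.

The second part consists of absorbing states $x\in\{\pm1\}^{p-3k}$, uniformly distributed, with features $\sqrt2x_j$. Its rewards are fair signs and its block of $\theta^*$ is zero. Every feature vanishes outside its own part. The resulting problem is in $\mathcal C_0$. Since $\tilde A$ is block diagonal, both algorithms split into two separate problems with a common $\lambda$.

**Membership in $\mathcal C_2$.** Extend $B$ by zero columns on the second block. If $d$ is supported on the support of $\theta^*$, then $\|Bd\|^2=2\|d\|^2$.

Now let $d=\theta-\theta^*$ for a competitor $\theta$. A triple on which $\theta$ has at most one nonzero entry contributes at most twice as much to $\|d\|^2$ as to $\|Bd\|^2$. Suppose that $\theta$ vanishes on $k_0$ triples. Each of them contributes $2a^2$ to $\|Bd\|^2$. Since $\|\theta\|_0\le k$, the triples with several nonzero entries and the nonzero entries of the second block number at most $k_0$ in total. Each contributes at most $6a^2$ to $\|d\|^2$. Hence $\|d\|^2\le5\|Bd\|^2$, and Lemma 2(a) applies.

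**The case $\lambda\ge\lambda_0$.** We work on the first block, where the entrywise errors are at most $\Delta_{3k}$ with probability $0.99$. Eq. 3 gives $2\Delta_{3k}\le\lambda_0/10$ and $3k\Delta_{3k}\le1/H$. By Eq. 2, the latter implies $d^\top\tilde Ad\ge0$ on this block.

Let $\theta'$ equal $(0,a/4,a/4)$ on each triple, so that $\|\theta'\|_1=ka/2$ and $B\theta'=B\theta^*$. By Lemma 2(a),
$$\|\tilde A\theta'-\tilde b\|_\infty\le a/H+2\Delta_{3k}\le\lambda/5 .$$
For D-LSTD this gives $\|\hat\theta\|_1\le ka/2$. For LASSO-TD, the subgradient inequality gives
$$\lambda(\|\hat\theta\|_1-\|\theta'\|_1)\le(\hat\theta-\theta')^\top(\tilde b-\tilde A\hat\theta)\le(\hat\theta-\theta')^\top(\tilde b-\tilde A\theta')\le\tfrac\lambda5(\|\hat\theta\|_1+\|\theta'\|_1),$$
so $\|\hat\theta\|_1\le3ka/4$. In both cases, the error on the $k$ relevant coordinates has $\ell_1$-norm at least $ka/4$. Thus $\|\hat\theta-\theta^*\|^2\ge ka^2/16$.

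**The case $\lambda\le\lambda_0$.** We work on the second block. Let $X$ be the matrix whose rows are the $n_2$ sampled states of the second part, and let $r$ be their rewards. On this block,
$$\tilde A=\frac{2}{nH}X^\top X,\qquad\tilde b=\frac{\sqrt2}{n}X^\top r .$$
With probability $0.99$ we have $n_2\ge n/4$. Given $n_2$ and $r$, the entries of $X^\top r$ are independent sums of $n_2$ fair signs. By the standard lower bound on binomial tails, such a sum has magnitude at least $t\sqrt{n_2}$ with probability at least $ce^{-Ct^2}$, for $0\le t\le\sqrt{n_2}$. For small $c_1$, each event $|\tilde b_j|\ge2\lambda_0$ therefore has probability at least $p^{-1/2}$. With probability $0.99$, at least $\sqrt p/4$ of these events occur. Choose a set $J$ of $\lceil k\ln^2p\rceil\le\min(n,\sqrt p/4)$ such indices.

A matrix of independent signs with both dimensions at most $n$ has norm at most $C(\sqrt n+t)$ with probability at least $1-2e^{-t^2}$ (Vershynin, 2018, Theorem 4.4.5). By a union bound, with probability $0.99$, every set of at most $n$ columns of $X$ forms a matrix of norm at most $C\sqrt{n\ln p}$. Apply this to $J$ and to the support of $\hat\theta$. The constraint in Eq. 1 yields
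$$\lambda_0\sqrt{|J|}\le\|(\tilde A\hat\theta)_J\|\le\frac{C\ln p}{H}\|\hat\theta\| .$$
Since $\theta^*$ vanishes on this block, the squared error is at least $ckH^2\lambda_0^2$. □

### 3.3. Arbitrary Estimators

**Proposition 4.** *Every estimator has risk at least $ckH^2\ln p/n$ on $\mathcal C_0$, at least $ck(H^2+\ln p)/n$ on $\mathcal C_1$, and at least $ck\ln p/n$ on $\mathcal C_2$.*

*Proof.* Take $k$ disjoint groups of $q\ge2^{16}$ coordinates. Consider the vectors with one entry equal to $a$ in each group and zeros elsewhere. A greedy packing gives $L\ge q^{k/2}2^{-k}\ge q^{k/4}$ of them that pairwise differ in at least $k/2$ groups. Their squared distances are at least $ka^2$. We use them as $\theta^*$ in Sec. 3.1, in three ways.

- For $\mathcal C_0$, take $q=\lfloor p/k\rfloor$, $B=0$, $R_0=0$ and $a=\frac H6\sqrt{\ln q/n}$.
- For $\mathcal C_1$, take $q=2^{16}$, let $B$ sum the coordinates of each group, and let $a=\frac H6\sqrt{\ln q/n}$. The function $R_0=v^\top F\theta^*$ is the same for the whole family. Also $\|Bd\|=\|d\|$ for $d$ on the support of $\theta^*$, so these problems are in $\mathcal C_1$.
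- For $\mathcal C_2$, take $q=\lfloor p/k\rfloor$, $B=I$, $R_0=0$ and $a=\frac16\sqrt{\ln q/n}$. Here every vector is fast.

In each case $ka\le1/4$ by Eq. 3, and $\|R-R_0\|_\mu^2\le k\ln q/(36n)$. By Lemma 2(b), all the sample laws are within KL divergence $\frac14\ln L$ of a common law. Since $L\ge16$, Fano's inequality gives a problem on which the squared error is at least $ka^2/4$ with probability at least $1/2$. The bound on $\mathcal C_1$ combines the last two cases. □

### 3.4. Polynomial-Time Estimators

On $\mathcal C_1$, the horizon is unavoidable because several sparse vectors can share the same image under $B$. The class $\mathcal C_2$ excludes this ambiguity. We now show that finding the sparse preimage is still hard.

In the next theorem, the estimator may be randomized. It receives $Q$ and $F$ as well as the sample, so it knows the features, the dynamics and $\mu$. It may output any circuit computing a function $\hat V$ of the state.

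**Theorem 5.** *Assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$ and fix $\varepsilon>0$. Let $p,n,H$ be polynomially bounded integer functions of $k$ satisfying Eq. 3. Then every polynomial-time estimator has risk greater than $k^{1-\varepsilon}H^2/n$ on $\mathcal C_2$ for infinitely many $k$.*

We use two published results.

- (Paradise, 2021.) There are a constant $D_0$ and a polynomial-time map from Boolean formulas to 3CNF formulas in which each variable occurs in at most $D_0$ clauses, with the following properties. Unsatisfiable formulas have unsatisfiable images. The image of a uniquely satisfiable formula has a satisfying assignment $x^*$ such that every assignment $x$ violates at least $\|x-x^*\|_0/D_0$ clauses.
- (Valiant & Vazirani, 1986.) If polynomial-size circuits distinguish uniquely satisfiable formulas from unsatisfiable ones, then $\mathrm{NP}\subseteq\mathrm{P/poly}$.

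*Proof.* **Stable systems.** Call an integer system $Ex=y$ *stable* if $E$ is $D$-bounded, has no zero row, and there is a Boolean solution $x^*$ with
$$\|x-x^*\|_0\le D\,\|Ex-y\|_0\quad\text{for all Boolean }x .\tag{5}$$

In Paradise's formula, replace each clause by the equation stating that its literals sum to $1+t+2t'$, with two new Boolean variables $t,t'$. This equation is solvable in $t,t'$ exactly when the clause is satisfied, and then uniquely.

In the uniquely satisfiable case, consider a Boolean point that violates $j$ equations. At most $D_0j$ of its original variables are wrong. Each wrong new variable belongs to a violated equation or to a clause with a wrong original variable, so there are at most $2(j+D_0^2j)$ of them. The system is therefore stable for an absolute constant $D$. Consequently, polynomial-size circuits cannot solve all stable systems unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.

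**Embedding in $\mathcal C_2$.** Given a stable system with $k$ unknowns, split $\theta=(\theta_1,\theta_2,\theta_3)$ into blocks of sizes $k,k,p-2k$. Apply Sec. 3.1 with
$$B\theta=(E\theta_1,\ \theta_1+\theta_2,\ \theta_3),\qquad\theta^*=a\,(x^*,\ \mathbf 1-x^*,\ 0),$$
where $ka\le1/4$. The matrix $B$ is $(D+1)$-bounded, and $B\theta^*=a(y,\mathbf 1,0)$ can be computed without $x^*$.

The support of $\theta^*$ contains one coordinate of each pair $(\theta_{1,j},\theta_{2,j})$. Hence $\|Bd\|\ge\|d\|$ for $d$ on that support.

Now let $\theta$ be a competitor, and rescale so that $a=1$. Put $\xi=\theta_1+\theta_2-\mathbf 1$. Let $x_j=1$ if $\theta_{1,j}\ne0$ and $x_j=0$ otherwise, and let $\theta^\circ=(x,\mathbf 1-x,0)$. A pair with at most one nonzero entry contributes $\xi_j^2$ to $\|\theta-\theta^\circ\|^2$. A pair with two nonzero entries contributes at most $5$. Since $\|\theta\|_0\le k$, such pairs are no more numerous than the zero pairs, of which there are at most $\|\xi\|^2$. Therefore
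$$\|\theta-\theta^\circ\|^2\le6\|\xi\|^2+\|\theta_3\|^2\le6\|B(\theta-\theta^*)\|^2 .$$
By Eq. 5 and integrality, $\|\theta^\circ-\theta^*\|^2\le2D\|B(\theta^\circ-\theta^*)\|^2$. Since $\|B\|\le D+1$, the triangle inequality gives $\|\theta-\theta^*\|\le C_D\|B(\theta-\theta^*)\|$, where $C_D$ depends only on $D$. By Lemma 2(a), the problem is in $\mathcal C_2$.

**Decoding.** Suppose that an estimator has risk at most $k^{1-\varepsilon}H^2/n$ for all large $k$. For large $N$, set $k=N^{\lceil3/\varepsilon\rceil}$ and $m=k/N$. Let $a$ be an integer power of two with
$$\frac{H^2}{4nN}\le a^2\le\frac{H^2}{nN}.$$
Eq. 3 ensures $ka\le1/4$.

Let $\mathcal Y$ be any nonempty set of stable systems with $N$ unknowns. Draw $m$ systems independently and uniformly from $\mathcal Y$. Their direct sum is stable. Embed it as above and run the estimator.

Clip the output $\hat V$ to $[-1,1]$, which cannot increase its error, and let $\beta=\mathbb E_\mu[\hat V\phi]$. Bessel's inequality gives $\|\beta-\theta^*\|\le\|\hat V-V\|_\mu$. Polynomially many uniform states suffice to estimate every $\beta_j$ within $a/4$, with probability $0.99$. Round each estimate to the nearer of $0$ and $a$. When both the estimator and this step succeed, the number of wrong coordinates is at most
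$$16\|\hat V-V\|_\mu^2/a^2\le64Nk^{1-\varepsilon}\le64m/N .$$
Hence, for an independent uniform $i\in\{1,\dots,m\}$, the procedure solves the $i$-th system exactly with probability at least $1/2$.

**Simulation.** Let $\theta^*_{(i)}$ be the part of $\theta^*$ that belongs to the $i$-th system. Replace the mean reward by
$$R_0=\tfrac1H\,u^\top Q(\theta^*-\theta^*_{(i)})+v^\top F\theta^* .$$
This function can be computed from the $m$ systems and the solutions of all but the $i$-th. It satisfies $|R_0|\le1/2$ and $\|R-R_0\|_\mu^2\le Na^2/H^2\le1/n$.

By Lemma 2(b) and the Cauchy–Schwarz inequality, $\mathbb P_0(G)\ge e^{-2}\mathbb P(G)^2$ for every event $G$. Average over the systems and over $i$. By Jensen's inequality, the procedure solves the $i$-th system from the simulated data with probability at least $e^{-2}/4$. All matrices are rational and computable in polynomial time. Simulating the rewards with polynomially many random bits thus leaves a success probability of at least $1/40$.

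**Covering.** By averaging, we can fix $i$, the other systems with their solutions, and all random bits. This gives a polynomial-size circuit that solves at least a fraction $1/40$ of $\mathcal Y$.

Start with the set of all stable systems with $N$ unknowns, which has $2^{\mathrm{poly}(N)}$ elements. Remove those solved by the circuit and repeat. After polynomially many rounds, none remains. Running all the circuits and checking their answers solves every stable system, a contradiction. □

## 4. Screened Dantzig-LSTD

We now attain the sum $H^2+\ln p$. The Bellman residual has noise of order $\sqrt{\ln p/n}$ uniformly over all features, so it can be used to shortlist $O(k)$ of them. Debiased estimates have noise of order $H/\sqrt n$ per coordinate. We consult them only on the shortlist, so that this larger noise is never maximized over $p$ coordinates.

In this section, $\tilde A,\tilde b$ and the event $\mathcal E$ refer to the first half of the sample. Compute the D-LSTD solution $\bar\theta$ with $\lambda=2\Delta$. With $\eta=\sqrt{H\Delta}$, solve for each coordinate vector $e_j$ the transposed problem
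$$w_j\in\operatorname{argmin}_w\|w\|_1\quad\text{subject to}\quad\|\tilde A^\top w-e_j\|_\infty\le2\eta .\tag{6}$$
If one of these programs is infeasible, return zero.

Let $m=\lceil16k/\kappa^2\rceil$ and $T=\lceil128\kappa^{-2}\ln n\rceil$. From the second half of the sample, take disjoint batches of sizes $n_t=\lfloor n/(4(T+1-t)^2)\rfloor$, with averages $\tilde A^t,\tilde b^t$. Start from $U_0=\emptyset$ and $\theta^0=0$. For $t=1,\dots,T$:

1. **Screen.** Let $J_t$ be the union of $U_{t-1}$ and the indices of the $m$ entries of $\tilde b-\tilde A\theta^{t-1}$ that are largest in magnitude.
2. **Debias.** For $j\in J_t$, let $z^t_j=\bar\theta_j+w_j^\top(\tilde b^t-\tilde A^t\bar\theta)$. Set $z_j^t=0$ elsewhere.
3. **Prune.** Let $U_t\subseteq J_t$ index the $k$ entries of $z^t$ that are largest in magnitude, and let $\theta^t=z^t_{U_t}$.

The output is $\theta^T$. The main cost is that of $p+1$ linear programs of the form of Eq. 1.

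### 4.1. A Finite Sample Analysis

**Theorem 6.** *On every problem in $\mathcal C_1$, with probability at least $0.9$,*
$$\|\hat V_{\theta^T}-V\|_\mu^2\le C\,\frac{k(H^2+\ln p)}{n}.$$

*Proof.* We condition on the first half of the sample and assume $\mathcal E$.

**The approximate inverse.** Consider the map that sends $w$ to the soft thresholding of $e_j+\gamma K^\top w$ at level $\eta$. It is a Euclidean contraction. Its fixed point $w^\circ$ satisfies $e_j-A^\top w^\circ\in\eta\,\partial\|w^\circ\|_1$. Taking the inner product with $w^\circ$ and using Eq. 2 gives
$$\eta\|w^\circ\|_1\le\|w^\circ\|-\|w^\circ\|^2/H\le H/4 .$$
Thus $\Delta\|w^\circ\|_1\le\eta/4$, and $w^\circ$ is feasible in Eq. 6. It follows that $\eta\|w_j\|_1\le H/4$ and $\|A^\top w_j-e_j\|_\infty\le3\eta$. Then $\|w_j\|^2/H\le\|w_j\|+3H/4$, which implies $\|w_j\|\le2H$. No sparsity of $A^{-1}$ is needed.

**The debiased estimates.** Condition also on the batches before $t$, which determine $J_t$. For $j\in J_t$, the bias of $z_j^t$ as an estimate of $\theta_j^*$ is $(A^\top w_j-e_j)^\top(\theta^*-\bar\theta)$. By Prop. 1 and Eq. 3, its magnitude is at most $48\eta Hk\Delta\le CH/\sqrt n$.

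The temporal difference errors of $\bar\theta$ are bounded by $5$ and the features are orthonormal. The variance of $z_j^t$ is therefore at most $25\|w_j\|^2/n_t$. Put $\nu_t=\|z^t-\theta^*_{J_t}\|$ and $\nu_0=0$. Since $|J_t|\le k+m$, and since Eq. 3 ensures $n\ge4T^2$, we obtain
$$\mathbb E\,\nu_t\le C(T+1-t)H\sqrt{k/n}.\tag{7}$$

**Screening.** Let $h_t=\|\theta^*_{U_t^c}\|$ measure the part of $\theta^*$ that is missed at round $t$. Fix $t$, and let $d=\theta^*_{U_{t-1}^c}$. Then
$$g:=\tilde b-\tilde A\theta^{t-1}=Ad+\xi+\zeta,$$
where $\xi=A(\theta^*_{U_{t-1}}-\theta^{t-1})$ and $\zeta$ is the sampling error. They satisfy $\|\xi\|\le2\nu_{t-1}$ and $\|\zeta\|_\infty\le\Delta(2+\sqrt k\,\nu_{t-1})$.

The set $J_t$ contains the $m$ largest entries of $g$, so every $j\notin J_t$ satisfies
$$|g_j|\le(2\|d\|+2\nu_{t-1})/\sqrt m+\|\zeta\|_\infty .$$
Let $S^*$ be the support of $\theta^*$. Using $\sqrt{k/m}\le\kappa/4$ and $k\Delta\le1$, we get
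$$\|(Ad)_{S^*\setminus J_t}\|\le\tfrac\kappa2\|d\|+\omega,\qquad\omega=C(\nu_{t-1}+\sqrt k\,\Delta).$$
The vector $d$ is supported on $S^*$, so it is fast. Splitting $d^\top Ad$ over $J_t$ and its complement gives
$$\kappa\|d\|^2\le2\|d_{J_t}\|\,\|d\|+\|d\|\left(\tfrac\kappa2\|d\|+\omega\right).$$
Hence either $\|d\|\le4\omega/\kappa$ or $\|d_{J_t}\|\ge\kappa\|d\|/8$. With $\rho=\sqrt{1-\kappa^2/64}$, both cases give
$$\|\theta^*_{J_t^c}\|=\|d_{J_t^c}\|\le\rho\,h_{t-1}+4\omega/\kappa .$$

**Pruning.** The vector $\theta^t$ is a best $k$-sparse approximation of $z^t$, and $\theta^*_{J_t}$ is $k$-sparse. Therefore $\|\theta^*_{J_t\setminus U_t}\|\le\|\theta^t-\theta^*_{J_t}\|\le2\nu_t$, and
$$h_t\le\rho\,h_{t-1}+C(\nu_{t-1}+\nu_t+\sqrt k\,\Delta).$$
We have $h_0\le1$, $\rho^T\le1/n$ and $\|\theta^T-\theta^*\|\le h_T+\nu_T$. Unroll the recursion and apply Eq. 7. Since $\sum_{i\ge0}(i+2)\rho^i\le C$, we obtain
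$$\mathbb E\|\theta^T-\theta^*\|\le C\big(H\sqrt{k/n}+\sqrt k\,\Delta\big).$$
Markov's inequality concludes. □

### 4.2. Comparison to the $\ell_1$ Algorithms

By Prop. 4, Theorem 6 is minimax optimal on $\mathcal C_1$. By Theorem 3, it improves on D-LSTD and LASSO-TD by at least a constant times $\min(H^2,\ln p)$, however their parameter is chosen. No cross-validation rule for $\lambda$ can therefore close the gap.

The proof of Theorem 3 shows the cause. The parameter $\lambda$ must be of order at least $\sqrt{\ln p/n}$ to keep irrelevant features out. The same slack then lets the $\ell_1$-norm move the solution by $H\lambda$ per coordinate along persistent directions. The screened algorithm uses a separate statistic for each of these two decisions.

## 5. Discussion

### 5.1. Off-Policy Learning

One motivation for D-LSTD is that it remains well defined off-policy. In that setting, the computational gap is no longer limited by the horizon. Let $\mathcal C_2^{\rm off}$ be defined like $\mathcal C_2$, without requiring $\mu$ to be stationary.

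**Proposition 7.** *Fix a rational $\gamma\in[3/5,1)$, and let $p\ge(2k)^{C_0}$ and $n\ge k^5$ be polynomially bounded in $k$. On $\mathcal C_2^{\rm off}$, exhaustive search has risk $O(k\ln p/n)$. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, every polynomial-time estimator has risk at least $k^{-4}$ for infinitely many $k$.*

*Proof.* The proof of Prop. 1(ii) does not use stationarity, which gives the first claim.

For the second, let $L$ be the largest integer with $n\ge C_0L^2k^4\ln^3p$. Modify Sec. 3.1 so that $(u,v)$ moves to a new state $u$, and then to an absorbing state with zero features and zero reward. Keep $\mu$ uniform on the pairs $(u,v)$, and replace $H$ by $L$ in Eq. 4. On the new states, set $\phi(u)=\gamma^{-1}(1-1/L)Qu$ and $R(u)=\phi(u)^\top\theta^*$.

The features are bounded by $2$, the value function is $\hat V_{\theta^*}$, and $A=Q^2/L+F^\top F$. The proof of Theorem 5 now applies with $L$ in place of $H$. For $\varepsilon=1/2$, it gives the lower bound $\sqrt k\,L^2/n$, which exceeds $k^{-4}$ for large $k$. □

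### 5.2. Scope of the Results

Our model allows random rewards, whereas Geist et al. (2012) take them to be a function of the state. We measure the error in $L^2(\mu)$, so we do not settle their question about the dependence on $p$ in the sup-norm.

Our hard chains are reducible. Some persistence is necessary: if every vector is fast, the proof of Prop. 1(i) already gives a horizon-free bound for D-LSTD. The sup-norm bound on competitors is used in Theorems 3 and 5, and we do not know whether Theorem 5 holds when all $2k$-sparse vectors are fast. Finally, we have not optimized Eq. 3 or the dependence on $\kappa$.

## 6. Conclusion

We have shown how far the Dantzig selector approach to temporal difference learning can be improved for on-policy data and orthonormal features. When the relevant features are not strongly autocorrelated, D-LSTD and LASSO-TD pay $H^2\ln p$ per relevant feature. The optimal price is $H^2+\ln p$, and linear programming suffices to attain it. Identifiability lowers the statistical price to $\ln p$, but efficient estimators still pay $H^2$, up to a factor $k^\varepsilon$, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.

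It remains to remove that factor $k^\varepsilon$, to adapt to unknown $k$ and $\kappa$, and to extend the additive rate to a single trajectory.
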